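# A short proof of the recall tempo law for damped linear Hebbian sequence dynamics

Claude

*Autonomous unpublished manuscript*

A network that stores a sequence by Hebbian plasticity replays it at a tempo set by its learning rule. Farrell and Pehlevan derived this tempo from a Gaussian approximation to the linearized mean-field equations on a long ring of patterns. Here we prove their formula with one integration by parts and find the exact constant in the peak times. The proof applies in the infinite-ring limit to coefficients of either sign that have a finite third moment, drive activity forward, and damp nonconstant modes diffusively. When these coefficients decay exponentially, the tempo formula also holds on a semi-infinite open chain. We further reprove their two stability propositions, for a prescribed, rapidly converging gain and coefficients with $a_k+a_{-k}\ge0$, by energy estimates. Two decay rates in those propositions are too strong as printed, and we correct them.

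Hebbian learning | sequence recall | peak times | energy method

**Significance.** In the linear theory of recall, a wave of activity spreads as it travels through the stored patterns. Its tempo depends on small differences between the peak times of increasingly broad curves. For diffusively damped waves, an exact identity gives these times without first approximating the curves.

---

A practiced behavior can be modeled as a sequence of activity patterns stored in recurrent synapses. During recall, the overlap of the network state with each pattern rises and falls in turn. The interval between successive peaks is the tempo.

The central result of Farrell and Pehlevan (1) is that this interval approaches $1/\alpha$, where $\alpha$ is the first moment of the normalized connectivity. They pass to periodic boundary conditions, truncate the exponent of a Fourier integral, enlarge its domain, and differentiate the resulting Gaussian. The errors in these steps are assessed numerically. Their supporting stability results use the spectral and pseudospectral theory of Toeplitz matrices.

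In this work, we replace each argument with an identity. The first expresses a peak time as a ratio of two integrals, of which only the leading terms are needed. The second writes the loss of energy as a sum of squares.

## Results

**Model and Notation.** We start from the mean-field equations of ref. 1 for evenly spaced tutor signals,

$$\dot q_\mu=-q_\mu+g(t)\sum_k a_kq_{\mu-k}. \tag{1}$$

Here $q_\mu$ is the overlap with pattern $\mu$, and $g$ is the gain. The coefficients are real, with $\sum|a_k|<\infty$ and $\sum a_k>0$. Let $\bar g=1/\sum a_k$ and $\bar a_k=\bar ga_k$. The linearized equations are those with $g\equiv\bar g$.

We use three index sets:

- On a *chain*, $1\le\mu\le P\le\infty$ and all other overlaps are zero.
- On a *ring*, $\mu$ is taken modulo $P$.
- On the *line*, $\mu\in\mathbb Z$.

Recall starts from the first coordinate vector $e_1$. The ring solution is then the periodization $\sum_jq_{\mu+jP}$ of the summable solution on the line. At each time, its entries and its $\ell^2$ and $\ell^\infty$ norms therefore converge to those on the line as $P\to\infty$. This is the limit in which ref. 1 derives the tempo.

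Define

$$\alpha=\sum_k k\bar a_k,\qquad \beta=\sum_k k^2\bar a_k,\qquad \gamma=\sum_k k^3\bar a_k,\qquad \lambda(\theta)=\sum_k\bar a_k(e^{ik\theta}-1).$$

**Stability of Recall.** As in ref. 1, a solution is *stable* if its sup norm does not decay exponentially. Suppose that $a_k+a_{-k}\ge0$ for $k\geq1$ and that a prescribed gain converges rapidly to $g_\infty$. Then $g_\infty=\bar g$ separates exponential decay from growth. Appendix 1 gives the precise statements and proofs.

**Related Works.** The mean-field equations extend those of ref. 2, and ref. 3 treats retrieval speed with symmetric and forward terms. Our Fourier representation comes from ref. 1. Rigorous expansions of lattice Green's functions (4, 5) offer another route to peak times, through higher-order terms and remainder estimates. Ref. 6 studies such functions on a half-line. We know of no earlier proof of the tempo law for general kernels.

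Our tools are classical. For nonnegative coefficients, our integration by parts is Panjer's recursion (7), and the $\gamma$ term below is analogous to the mean–mode shift of Haldane and Hall (8). The energy estimate is a logarithmic norm bound (9). It replaces the use in ref. 1 of a Toeplitz norm limit from ref. 10. We also borrow exponential weights (11), uniformly local norms (12), the dispersive mechanism of instability (13), and Wiener–Hopf factorization (14).

**The General Tempo Law.** We make three assumptions.

- **Finite third moment:** $\sum|k|^3|a_k|<\infty$.
- **Forward drift:** $\alpha>0$.
- **Damping:** $\beta>0$, and $\operatorname{Re}\lambda(\theta)<0$ for $0<|\theta|\le\pi$.

The first covers the band-limited and exponential kernels of ref. 1, and the second is its condition for forward propagation. The third makes explicit what its derivation uses: the Gaussian integral converges, and frequencies away from zero can be discarded. Some such condition is necessary. For example, if $a_k=0$ for all odd $k$, every second overlap vanishes identically. Damping holds whenever all $a_k+a_{-k}\ge0$ for $k\ge1$ and $a_1+a_{-1}>0$.

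**Theorem 1 (Periodic limit).** *Under these three assumptions, let $q$ solve Eq. 1 on the line with $g\equiv\bar g$ and $q(0)=e_1$. For large $\mu$, the overlap $q_\mu$ attains its maximum over $t\ge0$. As $\mu\to\infty$, any choice of maximizers $t_\mu$ satisfies*

$$t_\mu=\frac{\mu-1}{\alpha}-\frac{\beta}{2\alpha^2}+\frac{\gamma}{2\alpha\beta}+o(1). \tag{2}$$

*In particular, $d_\mu:=t_\mu-t_{\mu-1}\to1/\alpha$, and $q_\mu(t_\mu)\sim\sqrt{\alpha/(2\pi\beta\mu)}$.*

This proves Eqs. 13 and 14 of ref. 1. Their Eq. 13 consists of the first two terms of Eq. 2, and they observe numerically that it leaves a persistent error. The third term is the limit of that error. The proof opens Appendix 2 and is independent of Appendix 1.

**Two and Three Terms.** With only $a_0$ and $a_1>0$, we have $\alpha=\beta=\gamma=\bar a_1$. The two constants in Eq. 2 cancel, in agreement with the exact value $t_\mu=(\mu-1)/\bar a_1$. The three-term cases of ref. 1 are

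$$d_\mu\to\frac{a_{-1}+a_0+a_1}{a_1-a_{-1}}\qquad\text{and}\qquad d_\mu\to\frac{a_0+a_1+a_2}{a_1+2a_2}.$$

Our assumptions hold in the first case when $a_1>|a_{-1}|$, and in the second when $a_1>\max(0,-4a_2)$.

**Hebbian Kernels.** A kernel $w$ with $\int(1+|x|)|w(x)|\,dx<\infty$ and a tutor interval $T_\xi$ give

$$a_k=\int_0^{T_\xi}\!dt\int_{kT_\xi}^{(k+1)T_\xi}\!ds\,w(s-t)=\int w(x)\,(T_\xi-|x-kT_\xi|)_+\,dx.$$

The tent functions in the last integral sum to $T_\xi$. When weighted by $k$, they sum to $x$. Whenever Theorem 1 applies, it follows that

$$d_\mu\to T_\xi\,\frac{\int w(x)\,dx}{\int x\,w(x)\,dx}. \tag{3}$$

For $w(x)=-m_1e^{x/\tau_1}$ on $x<0$ and $w(x)=m_2e^{-x/\tau_2}$ on $x\ge0$, this is

$$T_\xi\,\frac{m_2\tau_2-m_1\tau_1}{m_1\tau_1^2+m_2\tau_2^2},$$

which is Eq. 19 of ref. 1. The assumptions hold, for instance, if $m_2\ge m_1\ge0$, $\tau_2\ge\tau_1>0$, and $m_2\tau_2>m_1\tau_1$. In that case $w(x)+w(-x)>0$ for $x>0$, so all pairs $a_k+a_{-k}$ with $k\ge1$ are positive.

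**Sequences with a First Pattern.** Ref. 1 uses simulations to compare its periodic formula with the open chain. The following extension justifies that comparison. No other result depends on it.

**Theorem 2 (Open chain).** *Assume forward drift, damping, and exponential decay of $|a_k|$. On the chain with $P=\infty$, $g\equiv\bar g$, and $q(0)=e_1$, the peak times exist for large $\mu$, and $t_\mu-(\mu-1)/\alpha$ has a finite limit. Hence $d_\mu\to1/\alpha$.*

## Discussion

For damped linear recall, Eq. 3 says that the tempo is the tutor interval divided by the centroid of the Hebbian kernel. Higher moments shift all late peaks by a common amount, as does the boundary in Theorem 2.

**Limitations and Future Work.** We take Eq. 1 as given and treat the gain as prescribed. We do not prove that the nonlinear network's gain converges, which ref. 1 also leaves open, and we do not settle its Conjecture 1. Kernels without damping and unevenly spaced tutor signals lie outside our tempo theorems.

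## Appendix 1

Throughout both appendices, $c$ and $C$ denote positive constants that may change from line to line.

**Stability conditions.** In this appendix we use the standing assumptions of ref. 1, with the sign of the gain made explicit.

- **Positive pairs:** $a_k+a_{-k}\ge0$ for $k\ge1$.
- **Convergent gain:** $g$ is continuous and nonnegative, $g(t)\to g_\infty$, and $\int_0^\infty(g-g_\infty)\,dt$ converges.

Here $\beta$ means $\sum_{k\ge1}k^2(\bar a_k+\bar a_{-k})\in[0,\infty]$.

Let $(Sx)_\mu=x_{\mu-1}$ and $L=\sum_k\bar a_k(S^k-I)$. On a chain, we extend vectors by zero, apply this operator, and restrict back to the chain. Put

$$s(t)=\frac1{\bar g}\int_0^tg,\qquad E(t)=e^{s(t)-t},\qquad \sigma=\frac{g_\infty}{\bar g}-1.$$

Then $s(t)=O(t)$, and differentiation verifies that

$$q(t)=E(t)\,e^{s(t)L}q(0),\qquad\text{where } E(t)\sim Ce^{\sigma t}. \tag{A.1}$$

**Proposition 1 (Chains).** *Under these assumptions, the following hold for $P\le\infty$ and $2\le p\le\infty$, with constants independent of $P$.*

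*(i) $\|q(t)\|_p\le\|q(t)\|_2\le E(t)\|q(0)\|_2$.*

*(ii) Let $q(0)$ have its first $K$ entries equal to $K^{-1/2}$ and the rest zero, and take $P=K$ or $P=\infty$. Then $\lim_{K\to\infty}\|q(t)\|_2=E(t)$, which is unbounded in $t$ if $g_\infty>\bar g$.*

*(iii) For every $\varepsilon>0$, $\|q(t)\|_p\le C_\varepsilon e^{(\sigma+\varepsilon)t}\|q(0)\|_p$. For each $p>2$, this can fail with $\varepsilon=0$.*

Parts (i) and (ii) give the decay for square-summable data and both growth statements in Proposition 1 of ref. 1. That proposition also asserts (iii) with $\varepsilon=0$ when $g_\infty<\bar g$. Its Eq. A.13 bounds an $\ell^p$ operator norm by an $\ell^2$ operator norm, which is invalid, and our counterexample shows that the assertion itself is false for $p>2$.

**Proposition 2 (Rings).** *Under the same assumptions, let $q(0)=e_1$ on a fixed ring or on the line. For every $\varepsilon>0$,*

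$$c_\varepsilon e^{(\sigma-\varepsilon)t}\le\|q(t)\|_\infty\le Ce^{\sigma t}.$$

*Thus $q$ is stable and bounded if and only if $g_\infty=\bar g$. On the line, if $0<\beta<\infty$ and $g_\infty>0$, then $\|q(t)\|_2\sim Ct^{-1/4}e^{\sigma t}$.*

Ref. 1 assumes band-limited coefficients here, so that $\beta<\infty$, but omits the condition $\beta>0$. This condition is needed, since $\beta=0$ gives $\|q(t)\|_2=E(t)$ by Eq. A.2 below.

**Lemma 1 (Energy).** *On every chain, on every ring, and on the line, $\|e^{sL}\|_{2\to2}\le1$ for $s\ge0$.*

*Proof.* Shifts preserve the norm of a vector on the ring or line, including a chain vector extended by zero. Therefore

$$\frac{d}{ds}\|x\|_2^2=2\langle x,Lx\rangle=-\sum_{k\ge1}(\bar a_k+\bar a_{-k})\,\|x-S^kx\|_2^2\le0 \tag{A.2}$$

along $x(s)=e^{sL}x(0)$. □

The next lemma is needed only for part (iii) and for the lower bound on the line.

**Lemma 2 (Bounded data).** *On chains and on the line, $\|e^{sL}\|_{\infty\to\infty}\le C_\varepsilon e^{\varepsilon s}$ for all $\varepsilon>0$ and $s\geq0$, uniformly in $P$.*

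*Proof.* For $m\in\mathbb Z$, let $W_m$ multiply $x_\mu$ by $e^{-\delta|\mu-m|}$, and set $N(x)=\sup_m\|W_mx\|_2$. Then $\|x\|_\infty\le N(x)\le C_\delta\|x\|_\infty$.

Two weights at distance $|k|$ differ by at most $1-e^{-\delta|k|}$ times their sum. Hence

$$\|(W_mL-LW_m)x\|_2\le\eta N(x),\qquad \eta=2\sum_k|\bar a_k|(1-e^{-\delta|k|}).$$

By dominated convergence, we can choose $\delta$ so that $\eta\le\varepsilon$. Apply variation of constants and Lemma 1 to $W_mx(s)$, and take the supremum over $m$. This gives

$$N(x(s))\le N(x(0))+\varepsilon\int_0^sN(x(s'))\,ds'.$$

Grönwall's inequality finishes the proof. □

*Proof of Proposition 1.* Part (i) is Eq. A.1 combined with Lemma 1.

For (ii), let $x=q(0)$. We have $\|x\|_2=1$ and $\|S^kx-x\|_2^2=2\min(|k|/K,1)$, so $\|Lx\|_2\to0$ by dominated convergence. Lemma 1 gives $\|e^{sL}x-x\|_2\le s\|Lx\|_2\to0$, and (ii) follows from Eq. A.1.

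The bound in (iii) follows from Eq. A.1 by Riesz–Thorin interpolation between Lemmas 1 and 2.

For the counterexample, take $P=\infty$, $a_0=1$, $a_{\pm1}=\pm\frac12$, all other coefficients zero, and $g\equiv\frac12$. Then $L$ is skew-symmetric, so $y=e^{-sL}e_1$ has $\|y\|_2=1$. The Bessel recurrence $2J_n'=J_{n-1}-J_{n+1}$ shows that $y_\mu=J_{\mu-1}(-s)+J_{\mu+1}(-s)$. Since $|J_n(x)|\le|x|^{-1/3}$ for all integers $n\ge0$ and real $x\neq0$ (15), for $p>2$ we get

$$\|y\|_p\le\|y\|_\infty^{1-2/p}\to0\qquad(s\to\infty).$$

But $e^{sL}y=e_1$, so $\|e^{sL}\|_{p\to p}$ is unbounded. The uniform boundedness principle supplies $q(0)\in\ell^p$ for which $e^{-\sigma t}\|q(t)\|_p$ is unbounded. □

*Proof of Proposition 2.* Let $u=e^{sL}e_1$. Lemma 1 gives $\|u\|_\infty\le1$. On a ring, the entries of $u$ sum to one, so $\|u\|_\infty\ge1/P$.

On the line, Parseval's identity and the continuity of $\lambda$ at zero give

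$$\|u\|_2^2=\frac1{2\pi}\int_{-\pi}^{\pi}e^{2s\operatorname{Re}\lambda(\theta)}\,d\theta\ge c_\varepsilon e^{-\varepsilon s}. \tag{A.3}$$

Since $e^{sL}$ is a convolution, Lemma 2 gives $\|u\|_1=\|e^{sL}\|_{\infty\to\infty}\le C_\varepsilon e^{\varepsilon s}$. Thus $\|u\|_\infty\ge\|u\|_2^2/\|u\|_1\ge c_\varepsilon e^{-2\varepsilon s}$. Eq. A.1 now yields both bounds.

Finally, suppose $0<\beta<\infty$ and let $j=\gcd\{k\ge1:a_k+a_{-k}>0\}$. The function $\operatorname{Re}\lambda$ has period $2\pi/j$, is negative away from multiples of that period, and is asymptotic to $-\beta\theta^2/2$ at zero. As in ref. 1, Laplace's method applies to Eq. A.3 and gives $\|u\|_2^2\sim j/\sqrt{4\pi\beta s}$. Substituting $s\sim tg_\infty/\bar g$ completes the proof. □

## Appendix 2

**Peak times in the periodic limit.**

*Proof of Theorem 1.* Put $n=\mu-1$ and $u_n=q_{n+1}$, and write

$$I[f]=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)\,e^{t\lambda(\theta)-in\theta}\,d\theta.$$

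Since $\sum_nu_ne^{in\theta}=e^{t\lambda(\theta)}$, we have $u_n=I[1]$ and $\dot u_n=I[\lambda]$. Integration by parts gives $nu_n=tI[-i\lambda']$. Combining these, we obtain the exact identity

$$R_n(t):=(n-\alpha t)u_n-\frac\beta\alpha\,t\dot u_n=tI[r],\qquad r(\theta)=\sum_k\Big(k-\frac\beta\alpha\Big)\bar a_k(e^{ik\theta}-1). \tag{A.4}$$

The factor $\beta/\alpha$ is chosen to cancel the linear term of $r$. Thus

$$r(\theta)=\kappa\beta\theta^2+o(\theta^2),\qquad \kappa=\frac{\beta}{2\alpha}-\frac{\gamma}{2\beta}.$$

Also $\lambda(\theta)=i\alpha\theta-\beta\theta^2/2+o(\theta^2)$, so damping gives $\operatorname{Re}\lambda\le-c\theta^2$ on $[-\pi,\pi]$. For all $n$ and $t\ge0$, it follows that

$$|u_n|+|R_n|\le C\int_{-\pi}^{\pi}(1+t\theta^2)e^{-ct\theta^2}\,d\theta\le\frac{C}{\sqrt{1+t}}. \tag{A.5}$$

Now let $t\to\infty$ with $n-\alpha t$ bounded, and substitute $\theta=y/\sqrt t$. The exponent tends to $-\beta y^2/2$, and $tr$ tends to $\kappa\beta y^2$. Dominated convergence gives

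$$\sqrt{2\pi\beta t}\;u_n\to1,\qquad\sqrt{2\pi\beta t}\;R_n\to\kappa. \tag{A.6}$$

For large $n$, Eq. A.6 shows that $u_n(n/\alpha)\ge c/\sqrt n$. Since $u_n$ vanishes at $t=0$ and as $t\to\infty$, it attains its maximum. At any maximizer, $\dot u_n=0$ and $u_n\ge c/\sqrt n$, so

$$|n-\alpha t|=\frac{|R_n|}{u_n}\le C\sqrt{\frac n{1+t}}.$$

The right side is at most $C\sqrt n$, which forces $t\sim n/\alpha$. The right side is therefore bounded, and Eq. A.6 applies at the maximizers. It gives the peak height and

$$n-\alpha t=R_n/u_n\to\kappa,$$

which is Eq. 2. □

**Extension to the open chain.**

*Proof of Theorem 2.* Let $v_n=q_{n+1}$ be the chain solution, extended by zero to $n<0$. Let $L$ act on the line, and keep $u$ and $R$ as above. Then $\dot v=Lv-f$, where $f_n=(Lv)_n$ for $n<0$ and $f_n=0$ otherwise.

We first bound the leakage $f$. Conjugating $L$ by the weight $e^{-\delta n}$ gives the Fourier multiplier $\lambda(\theta+i\delta)$. For small $\delta>0$ and $|\theta|\le\pi$, Taylor expansion in $\delta$ gives

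$$\operatorname{Re}\lambda(\theta+i\delta)\le-c\theta^2-\alpha\delta+C\delta\theta^2+C\delta^2\le-\alpha\delta/2.$$

Differentiating the weighted energy and using Parseval's identity, we find

$$\sum_ne^{-2\delta n}v_n(t)^2\le e^{-\alpha\delta t},\qquad\text{and hence}\qquad|f_m(t)|\le Ce^{-\delta|m|-\alpha\delta t/2}. \tag{A.7}$$

Let $\nu$ be the signed measure on pairs $(m,t')$ consisting of a unit mass at $(0,0)$ minus $f_m(t')\,dt'$. By Eq. A.7, all its absolute moments are finite. Variation of constants gives

$$v_n(t)=\int_{t'\le t}u_{n-m}(t-t')\,d\nu.$$

For $n\ge0$, differentiation produces no boundary term because $f_n=0$. Therefore

$$\widetilde R_n:=(n-\alpha t)v_n-\frac\beta\alpha t\dot v_n=\int_{t'\le t}\Big[R+(m-\alpha t')u-\frac\beta\alpha t'\dot u\Big]_{n-m}(t-t')\,d\nu.$$

We have $|\dot u_n|=|I[\lambda]|\le C/(1+t)$, because $|\lambda|\le C|\theta|$. Also $1+t\le(1+t-t')(1+t')$. Thus Eq. A.5 holds for $v_n$ and $\widetilde R_n$. By dominated convergence, so does Eq. A.6, with limits

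$$M=\int d\nu\qquad\text{and}\qquad M'=\int(\kappa+m-\alpha t')\,d\nu.$$

If $M>0$, the last paragraph of the preceding proof applies unchanged and gives $n-\alpha t_{n+1}\to M'/M$.

It remains to show that $M=\lim_{t\to\infty}\sum_nv_n(t)$ is positive. Put $\Lambda(z)=\sum_k\bar a_k(z^k-1)$ and $b(z)=\Lambda(z)/(z-1)$. The function $b$ is analytic near the unit circle, with $b(1)=\alpha$. Elsewhere on the circle, its numerator and denominator both have negative real part. So $b$ avoids $(-\infty,0]$, and its principal logarithm has a Laurent series $\sum_k\ell_kz^k$ with real coefficients. Define

$$D(z)=\exp\sum_{k\ge1}\ell_{-k}(1-z^k),\qquad\sum_nh_nz^n=\frac{D(z)}{1-z}\quad(|z|<1).$$

Then $h_n=0$ for $n<0$ and $h_0=D(0)>0$. Since $D$ is analytic beyond the unit disk, $h_n\to D(1)=1$ exponentially. For $|z|$ slightly below one,

$$\Lambda(1/z)\,\frac{D(z)}{1-z}=\frac{D(0)}{z}\exp\sum_{k\ge0}\ell_kz^{-k}.$$

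The right side contains only negative powers, so $\sum_k\bar a_k(h_{n+k}-h_n)=0$ for $n\ge0$. Consequently $\sum_nh_nv_n(t)$ is conserved and equals $h_0$. Taking $\delta$ small in Eq. A.7 and applying Cauchy–Schwarz gives $\sum_n(1-h_n)v_n(t)\to0$. Hence $M=h_0>0$. □
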